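# SHARP SENSITIVITY BOUNDS FOR STOCHASTIC PROGRAMS WITH RECOURSE AND BOUNDED MARGINAL DENSITIES

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Bounded one-dimensional marginal densities make the gradient of the expected recourse cost Lipschitz continuous. We ask how much of this continuity is uniform in the recourse matrix. Fix the number $m$ of rows, and fix bounds on the shadow prices, the support and the marginal densities. The worst Lipschitz constant for $n$ columns then has order $n^{\lfloor (m-1)/2\rfloor}$. The best modulus of continuity valid for all $n$ is $\delta$ if $m\le2$ and $\delta^{1/3}$ if $m=3$; there is none if $m\ge4$. With bounded $k$-dimensional marginals the same three cases occur for $k\ge m-1$, $k=m-2$ and $k\le m-3$. For uniformly small perturbations of the right-hand side of a convex program with quadratic growth, we deduce sharp bounds for optimal solutions and, when the active constraint gradients are independent, for Lagrange multipliers.

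## 1. INTRODUCTION

Our subject is the two-stage problem

$$\text{minimize } Z(x,\xi)=cx+\Phi(Tx)\ \text{ over } x\in S,\qquad \Phi(\chi)=E\,h(\xi-\chi),$$

where $S$ is closed and convex, $\xi$ is a random vector in $\mathbb R^m$, and

$$h(t)=\min\{qy\mid Wy=t,\ y\ge0\}.$$

The recourse is complete and $h$ is finite. By duality,

$$h(t)=\max_{p\in D}p\cdot t,\qquad D=\{p\mid W^{\mathsf T}p\le q\}. \tag{1.1}$$

The set $D$ of shadow prices is a nonempty polytope. Every nonempty polytope given by $n$ inequalities arises from a matrix $W$ with $n$ columns. We choose the unit of cost so that $D$ lies in the closed unit ball $B$. If $\xi$ has a density, then $\nabla\Phi(\chi)=-E\nabla h(\xi-\chi)$.

Wang [1, Theorem 2.11] proved that this gradient is locally Lipschitz when the one-dimensional marginal densities are locally bounded in every linear coordinate system. His sensitivity analysis of Kuhn–Tucker points rests on Lipschitz continuity of the gradient. The hypothesis does not mention $W$, but the proof adds up one constant for each optimal basis. Must the estimate deteriorate as recourse activities are added, and what remains when their number is unlimited?

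To make the question quantitative, fix $R\ge5$ so large that the uniform distribution on $RB$ has marginal densities at most $1/2$ in all dimensions $1,\dots,m$. Let $\Xi_k$ consist of the random vectors that have a density, satisfy $|\xi|\le R$, and whose orthogonal projection on every $k$-dimensional subspace has density at most $1$. For $n\ge m+1$ and $0<\delta\le1$ put

$$\sigma_k(n,\delta)=\sup|\nabla\Phi(\chi')-\nabla\Phi(\chi)|.$$

The supremum is over $(W,q)$ with at most $n$ columns and $D\subset B$, over $\xi\in\Xi_k$, and over $|\chi|\le R$, $|\chi'-\chi|\le\delta$. The value $n=\infty$ allows any finite number of columns. The symbols $\lesssim$ and $\asymp$ hide positive constants depending only on $m$ and $R$. We prove

$$\sigma_1(n,\delta)\asymp\begin{cases}\delta,& m\le2,\\ \min\{n\delta,\ n^{1/3}\delta^{2/3},\ \delta^{1/3}\},& m=3,\\ \min\{n^{\lfloor (m-1)/2\rfloor}\delta,\ 1\},& m\ge4,\end{cases} \tag{1.2}$$

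and, for $1\le k\le m$,

$$\sigma_k(\infty,\delta)\asymp\begin{cases}\delta,& k\ge m-1,\\ \delta^{1/3},& k=m-2,\\ 1,& k\le m-3.\end{cases} \tag{1.3}$$

Upper bounds (Section 2) and constructions (Section 3) combine to give these formulas (Section 4). We then move $\xi$ by at most $\delta$ almost surely (Section 5). Under quadratic growth the optimal solution moves by $O(\sqrt{\delta\sigma_k})$. If also the active constraint gradients are independent, the multipliers move by $O(\sigma_k)$. An example (Section 6) attains both orders. In the three cases of (1.3), the best Hölder exponents for solutions that hold uniformly in $W$ are therefore $1$, $2/3$ and $1/2$.

Römisch and Schultz [2] obtain the exponent $1/2$ for solutions under strong convexity, for the larger class of $L^1$ perturbations. The Lipschitz estimates of Shapiro [3] and of Römisch and Schultz [4] measure the perturbation by quantities built from the problem itself. Emich, Henrion and Römisch [5] estimate condition numbers for discrete distributions. For special densities, such as the normal density or the uniform density on a ball, randomized smoothing gives Lipschitz gradients uniformly over Lipschitz convex integrands [6]. We know of no earlier determination of the dependence on $W$ when only marginal densities are bounded.

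## 2. OSCILLATION OF THE SHADOW PRICES

The subdifferential $\partial h(t)$ is the face of $D$ on which the maximum in (1.1) is attained. Put

$$\operatorname{osc}(t,\delta)=\operatorname{diam}\bigcup_{|t'-t|\le\delta}\partial h(t').$$

With suprema over the same $(W,q)$, $\xi$, $\chi$ as before, and over unit vectors $b$, define

$$\sigma_k^+(n,\delta)=\sup E\operatorname{osc}(\xi-\chi,\delta),\qquad \sigma_k^-(n,\delta)=\sup\, b\cdot[\nabla\Phi(\chi+\delta b)-\nabla\Phi(\chi)].$$

Then $\sigma_k^-\le\sigma_k\le\sigma_k^+\le2$. This section bounds $\sigma_k^+$. We write $\eta=\xi-\chi$. Since the support is bounded, a bound on the $k$-dimensional marginal densities also bounds those of lower dimension, up to a constant.

**2.1 Proposition.** *For finite $n$ we have $\sigma_1^+(n,\delta)\lesssim n^{\lfloor(m-1)/2\rfloor}\delta$. If $m=3$, $\xi\in\Xi_1$ and $W$ has at most $n$ columns, then $P\{\operatorname{osc}(\eta,\delta)>0\}\le6n\delta$.*

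*Proof.* Let $t',t''$ lie within $\delta$ of $t$. As $z$ runs from $t'$ to $t''$, the faces $\partial h(z)$ form a finite chain in which consecutive members intersect. Each face has a connected edge graph. Hence any vertex of $\partial h(t')$ is joined to any vertex of $\partial h(t'')$ by a simple path of edges, each orthogonal to some $z\in[t',t'']$. Regarding the edges $e$ of $D$ as vectors, we get

$$\operatorname{osc}(t,\delta)\le\sum_e|e|\,\mathbf 1\{|e\cdot t|\le\delta|e|\}.$$

For $t=\eta$, each indicator has expectation at most $2\delta$. When $m=3$ there are at most $3n$ edges, which proves the second assertion.

For the first, note that

$$\sum_e|e|\le\sum_{i=1}^m\int_{-1}^1\#\{\text{edges meeting the hyperplane }p_i=s\}\,ds .$$

For almost every $s$, the edges counted give distinct vertices of a polytope of dimension at most $m-1$ with at most $n$ facets. By the Upper Bound Theorem [7], such a polytope has $\lesssim n^{\lfloor(m-1)/2\rfloor}$ vertices. □

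**2.2 Proposition.** *If $k\ge m-1$, then $\sigma_k^+(\infty,\delta)\lesssim\delta$.*

*Proof.* Proposition 2.1 covers $m=1$, so let $m\ge2$. The distributional Laplacian $\nu$ of $h$ is a nonnegative measure carried by finitely many hyperplanes. By homogeneity, $d\nu=r^{m-2}dr\,d\nu_0(\theta)$ in polar coordinates. Since $|\nabla h|\le1$, the divergence theorem shows that $\nu_0$ has mass $\lesssim1$.

Fix $p_0\in\partial h(t)$. The function $f(z)=h(z)-p_0\cdot z$ is convex, nonnegative and zero at $t$. If $p\in\partial h(t')$ and $|t'-t|\le\delta$, then

$$f(z)\ge(p-p_0)\cdot(z-t)-\delta|p-p_0|.$$

Thus $f\ge\delta|p-p_0|$ on a fixed fraction of the sphere $|z-t|=4\delta$. On this sphere the outward derivative of $f$ is at least $f/(4\delta)$, by convexity. The divergence theorem gives

$$\operatorname{osc}(t,\delta)\lesssim\delta^{1-m}\,\nu(t+4\delta B).$$

As $|\eta|\le2R$, only $r\le 2R+4$ matters, and so

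$$E\operatorname{osc}(\eta,\delta)\lesssim\delta^{1-m}\iint P\{|\eta-r\theta|\le4\delta\}\,dr\,d\nu_0(\theta).$$

The inner integral is at most $8\delta\,P\{\operatorname{dist}(\eta,\mathbb R\theta)\le4\delta\}\lesssim\delta^m$. □

For $k=m-2$ we replace the edges of $D$ by a family of segments whose total length is bounded independently of $D$. Let

$$G(p,y)=h(y)-p\cdot y,$$

which is nonnegative for $p\in D$.

**2.3 Definition.** *An $\varepsilon$-kink is a triple $(y,p,p')$ in which $|y|=1$, the points $p,p'\in D$ are distinct, and $G(p,y),G(p',y)\le\varepsilon$.*

The next proof applies Vitali's selection procedure near the boundary of $D+B$. Passing to an enlarged convex surface is a device from polytope approximation [8], [9].

**2.4 Covering Lemma.** *Let $m\ge2$ and $0<\varepsilon\le1$. There are finitely many $\varepsilon$-kinks $(y_i,p_i,p_i')$ such that the vectors $e_i=p_i'-p_i$ satisfy*

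$$\sum_i|e_i|\le C_m\,\varepsilon^{1-m/2},$$

*and every $\varepsilon$-kink $(y,p,p')$ satisfies, for some $i$,*

$$|p-p'|\le2|e_i|,\qquad |e_i\cdot y|\le9\varepsilon,\qquad |y-y_i|\le3\sqrt\varepsilon. \tag{2.5}$$

*Proof.* Associate with each kink the open $\sqrt\varepsilon$-neighborhood $U$ of $y+I$, where $I$ is the middle third of $[p,p']$. For $j=0,1,\dots$ in turn, select a maximal family of kinks with $2^{-j}<|p-p'|\le2^{1-j}$ whose sets $U$ are disjoint from each other and from those already selected. Each $U$ lies in $3B$ and contains a ball of radius $\sqrt\varepsilon$, so only finitely many are selected.

For $r\in I$, the point $r+y$ belongs to $D+B$ and lies within $\varepsilon$ of its supporting hyperplane with normal $y$. Hence every $U$ lies within $2\sqrt\varepsilon$ of the boundary of the convex body $D+B\subset2B$. That region has volume at most $C_m\sqrt\varepsilon$. The selected sets $U_i$ are disjoint and have volume at least $c_m|e_i|\varepsilon^{(m-1)/2}$. This proves the bound on $\sum|e_i|$.

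By maximality, the set $U$ of any kink meets some $U_i$ with $|p-p'|\le2|e_i|$. So there are $r\in I$ and $r_i\in I_i$ such that $a=r-r_i$ and $b=y-y_i$ satisfy $|a+b|\le2\sqrt\varepsilon$. In particular $a\cdot b\le|a+b|^2/4\le\varepsilon$. The identity

$$G(r_i,y)+G(r,y_i)=G(r,y)+G(r_i,y_i)+a\cdot b$$

now gives both $a\cdot b\ge-2\varepsilon$ and $G(r_i,y)\le3\varepsilon$. The first implies $|b|^2\le|a+b|^2-2a\cdot b\le8\varepsilon$. The second implies $|e_i\cdot y|\le9\varepsilon$, because $G(\cdot,y)$ is nonnegative at the points $r_i\pm e_i/3$ of $D$. □

**2.6 Theorem.**

*(i) If $m\ge3$, then $\sigma_{m-2}^+(\infty,\delta)\lesssim\delta^{1/3}$.*

*(ii) If $m=3$, then $\sigma_1^+(n,\delta)\lesssim n^{1/3}\delta^{2/3}$.*

*(iii) Let $m=3$ and $D\subset B$. Let $\xi$ be summable, with a density and with all one-dimensional marginal densities at most $M$; its support may be unbounded. Then, with an absolute constant $C$,*

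$$|\nabla\Phi(\chi')-\nabla\Phi(\chi)|\le C\big(M^2\,E|\xi-\chi|\;|\chi'-\chi|\big)^{1/3}\quad\text{for all }\chi,\chi'.$$

*Proof.* For unit vectors $a,y$ we have

$$P\big\{|a\cdot\eta|\le36\delta,\ \big|\eta/|\eta|-y\big|\le3\sqrt\varepsilon\big\}\le K\delta\,\varepsilon^{(m-3)/2}. \tag{2.7}$$

In (iii) this holds with $K=72M$. In (i) and (ii) it holds with $K=72(12R)^{m-3}$. Indeed, take $m-3$ orthonormal vectors orthogonal to $a$ and $y$. On the event in (2.7), the coordinates of $\eta$ along them are at most $6R\sqrt\varepsilon$ in absolute value. Together with $a$, these vectors span a subspace of dimension $m-2$, on which the marginal density is at most $1$.

Put $\lambda=\operatorname{osc}(\eta,\delta)$ and $\theta=\delta\lambda/|\eta|$, and fix $\tau>0$. When $\lambda>0$, one of three cases occurs.

(a) $\theta>1$. Then $|\eta|<2\delta$.

(b) $\theta\le\tau$. Then $\lambda\le\tau|\eta|/\delta$.

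(c) $\tau<\theta\le1$. Choose $\varepsilon=2^{-j}\le1$ with $\varepsilon/2<\theta\le\varepsilon$, and choose $p,p'$ realizing the diameter $\lambda$. We have $p\in\partial h(t)$ for some $t$ with $|t-\eta|\le\delta$. For $p_0\in\partial h(\eta)$,

$$G(p,\eta)=(p_0-p)\cdot\eta\le(p_0-p)\cdot(\eta-t)\le\lambda\delta.$$

The same holds for $p'$, so $(\eta/|\eta|,p,p')$ is an $\varepsilon$-kink. The index $i$ given by (2.5) satisfies $\lambda\le2|e_i|$ and

$$|e_i\cdot\eta|\le9\varepsilon|\eta|\le18\delta\lambda\le36\delta|e_i|.$$

Thus the event in (2.7) occurs with $a=e_i/|e_i|$ and $y=y_i$.

The families in Lemma 2.4 depend only on $D$ and $\varepsilon$. Therefore the contribution of case (c) to $E\lambda$ is at most

$$\sum_{\varepsilon=2^{-j}>\tau}2C_m\varepsilon^{1-m/2}\,K\delta\,\varepsilon^{(m-3)/2}\le C_m'K\delta\,\tau^{-1/2}.$$

Adding the three cases and optimizing over $\tau$ gives

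$$E\lambda\le2P\{|\eta|<2\delta\}+C_m''\Big(K^2\delta\,E\big[|\eta|\mathbf 1\{\lambda>0\}\big]\Big)^{1/3}.$$

In (i) and (ii) the first term is $\lesssim\delta$, and $|\eta|\le2R$. This proves (i). Since $P\{\lambda>0\}\le6n\delta$ by Proposition 2.1, it also proves (ii).

In (iii) take $\delta=|\chi'-\chi|$; the argument above did not need $\delta\le1$. The marginal bound implies $4M\,E|\eta|\ge1$. Hence

$$P\{|\eta|<2\delta\}\le\min\{1,4M\delta\}\le(16M^2\delta\,E|\eta|)^{1/3},$$

and (iii) follows. □

## 3. UNFAVORABLE RECOURSE MATRICES

For a unit vector $b$, the function $r\mapsto b\cdot E\nabla h(\xi+rb)$ is nondecreasing. Suppose that, for some $\xi\in\Xi_k$ and some $D\subset B$ given by at most $n$ inequalities, it rises by $\gamma$ on $[0,\tau]$, where $\tau\le1$. Covering $[0,\tau]$ by $\lceil\tau/\delta\rceil$ intervals of length $\delta$ shows that

$$\sigma_k^-(n,\delta)\ge\tfrac12\gamma\min\{1,\delta/\tau\}. \tag{3.1}$$

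For instance, let $h(t)=\max\{0,t_1,\dots,t_m\}$, so that $D$ is a simplex. Let $\xi$ be uniform on $RB$ and let $b$ be the first coordinate vector. The function above is $P\{\xi_1+r>\max(0,\xi_2,\dots,\xi_m)\}$, which is not constant on $[0,1]$. Hence

$$\sigma_k^-(n,\delta)\gtrsim\delta\qquad\text{for all }k\text{ and all }n\ge m+1. \tag{3.2}$$

The other examples are built in $\mathbb R^d$, where $d=m-1$, and then lifted.

**3.3 Lemma.** *Let $1\le k\le d$ and $\beta\ge1$. Let $Y$ be a random vector in $\mathbb R^d$ with a density, with $|Y|\le2$, and with $k$-dimensional marginal densities $\lesssim\beta$. Put $\zeta=(sY,s)$, where $s$ is uniform on $[1,2]$ and independent of $Y$. Let $h$ be the support function of a polytope given by at most $n$ inequalities, whose points have norm $\lesssim1$. If*

$$E\,b\cdot[\nabla h(\zeta+\tau b)-\nabla h(\zeta)]\ge\gamma$$

*for a unit vector $b$ and some $\tau\in(0,1]$, then $\sigma_k^-(n,\delta)\gtrsim(\gamma/\beta)\min\{1,\delta/\tau\}$.*

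*Proof.* The vector $\zeta$ has a density and $|\zeta|<5$. We show that its $k$-dimensional marginal densities are $\lesssim\beta$.

Every $k$-dimensional subspace of $\mathbb R^m$ has an orthonormal basis of the form $(a_1,0),\dots,(a_{k-1},0),(a,a_0)$. The projection of $\zeta$ has coordinates $(sU,sV)$, where $U=(a_i\cdot Y)_{1\le i<k}$ and $V=a\cdot Y+a_0$. If $|a|\ge1/5$, conditioning on $s$ gives the bound.

Otherwise $1/2\le|V|\le2$. For $r\le1/4$, consider the event

$$|sU-w|\le r,\qquad|sV-v|\le r.$$

If it is nonempty, then $|v|\ge1/4$. On it we have $|vU-Vw|\le4r$. The map $Y\mapsto vU-Vw$ is affine. Since $a\perp a_i$, its linear part acts on the span of $a_1,\dots,a_{k-1}$ as $v$ times an isometry, so its $k-1$ singular values are at least $1/4$. The inequality therefore confines a $(k-1)$-dimensional orthogonal projection of $Y$ to a ball of radius $16r$. This has probability $\lesssim\beta r^{k-1}$, a bound that is trivial for $k=1$. Given $Y$, the condition $|sV-v|\le r$ has probability at most $4r$. So the event has probability $\lesssim\beta r^k$, as required.

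Now mix the law of $\zeta$, with weight $c_0/\beta$, and the uniform law on $RB$. For a small constant $c_0$, the mixture belongs to $\Xi_k$. By convexity, the uniform part contributes a nonnegative amount to the rise of the directional derivative. Scale the polytope into $B$ and apply (3.1). □

For a polytope $\Pi$ with $0$ in its interior, $\|y\|_\Pi$ denotes its gauge.

**3.4 Proposition.** *Let $m\ge4$. Then $\sigma_k^-(\infty,\delta)\gtrsim1$ for $k\le m-3$, and*

$$\sigma_1^-(n,\delta)\gtrsim\min\{n^{\lfloor(m-1)/2\rfloor}\delta,1\}.$$

*Proof.* We use polytopes $\Pi\subset B\subset\mathbb R^d$ that contain a ball of radius $\gtrsim1$ about $0$, and we put

$$h(y,s)=\max\{s,\|y\|_\Pi\}.$$

This is the support function of a pyramid over the polar of $\Pi$. The pyramid has one more facet than $\Pi$ has vertices. If

$$1<\|Y\|_\Pi<1+\tau/2\quad\text{almost surely}, \tag{3.5}$$

then adding $\tau$ to the last coordinate of $\zeta$ changes $\partial h/\partial s$ from $0$ to $1$. So Lemma 3.3 applies with $\gamma=1$. It remains to choose $\Pi$ and $Y$ so that $\beta=1$. By (3.2), we may assume that $n$ is large.

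i) Let $Y$ be uniform on the shell $1<|y|<1+\tau/5$, and let $(1-\tau/10)B\subset\Pi\subset B$. Then (3.5) holds. The shell has volume $\asymp\tau$, and every two-dimensional plane cuts it in area at most $\pi((1+\tau/5)^2-1)\lesssim\tau$. So the marginal densities of dimension at most $d-2=m-3$ are $\lesssim1$. Taking $\tau=\delta$ proves the first assertion.

When $d=3$, we can take for $\Pi$ the convex hull of a net of mesh $\asymp\sqrt\tau$ on the sphere, with $O(1/\tau)$ points. Taking $\tau\asymp1/n$ proves the second assertion for $m=4$.

ii) Let $d\ge4$ and $j=\lfloor d/2\rfloor\ge2$. Write $y=(y_1,\dots,y_j,y_0)$ with $y_1,\dots,y_j\in\mathbb R^2$, where the scalar $y_0$ is present only for odd $d$. Let $H$ be a regular $N$-gon inscribed in the unit circle, with $N=\lfloor(n-3)/j\rfloor$. Define

$$\|y\|_\Pi=\sum_{i=1}^j\|y_i\|_H+|y_0|.$$

Then $\Pi$ has at most $jN+2\le n-1$ vertices. Put $\tau=N^{-j}$ and $\varepsilon=\tau/2$, and let $Y$ be uniform on $(1+\varepsilon)\Pi\setminus\Pi$. This set has volume $\asymp\varepsilon$. We must show that its hyperplane sections have measure $\lesssim\varepsilon$.

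Write a hyperplane as $a\cdot y=t$, with $t\ge0$ and $\max_\Pi a\cdot y=1$; then $|a|\asymp1$. Let $A(t)$ be the measure of its intersection with $\Pi$. We claim that

$$A(1-r)\lesssim r+\varepsilon\qquad(0\le r\le1). \tag{3.6}$$

Only $r\le1/2$ needs proof. On the section, and on its convex hull with $0$, we have $\|y\|_\Pi-a\cdot y\le r$. Each block contributes a nonnegative amount to the left side, so $\|y_i\|_H-a_i\cdot y_i\le r$ for $1\le i\le j$. Moreover $|y_i|\le\|y_i\|_H\le1$ and $|a_i|\le1/\cos(\pi/N)$.

Write $y_i=(w_1,w_2)$ in orthonormal coordinates whose first axis contains $a_i$. The preceding inequalities give $|y_i|-|w_1|\lesssim r+N^{-2}$, and hence $w_2^2\lesssim r+N^{-2}$. So $y_i$ is confined to a set of area $\lesssim\sqrt r+1/N$. The convex hull thus has volume $\lesssim(\sqrt r+1/N)^j\lesssim r+\varepsilon$. Its height is $\asymp1$, which proves (3.6).

The section of $(1+\varepsilon)\Pi\setminus\Pi$ at level $t=(1+\varepsilon)(1-r)$ has measure

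$$(1+\varepsilon)^{d-1}A(1-r)-A(t).$$

If $r\le\varepsilon$, this is $\lesssim\varepsilon$ by (3.6). If $r>\varepsilon$, we use Brunn's theorem that $A^{1/(d-1)}$ is concave on $[0,1]$. Since $r-\varepsilon\le1-t\le r$, it gives

$$A(t)\ge(1-\varepsilon/r)^{d-1}A(1-r).$$

The measure of the section is then $\lesssim\varepsilon+(\varepsilon/r)(r+\varepsilon)\lesssim\varepsilon$. □

To attain the exponent $1/3$ we use many small spheres, placed so that no line is nearly tangent to too many of them. Unions of spheres appear in a related problem on tubes in [10]. Bounding all projections of a random measure by large deviations and a net of lines is the method of [11].

**3.7 Lemma.** *Let $d\ge2$, $0<\lambda\le1/10$ and $0<\varepsilon\le\lambda^3$. There are $\asymp\lambda^{-d}$ points $z_i\in(1+\lambda)B\subset\mathbb R^d$, at mutual distances at least $8\lambda$, such that every line meets*

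$$\Sigma=\bigcup_i\{y\mid\lambda+\varepsilon<|y-z_i|<\lambda+2\varepsilon\}$$

*in length $\lesssim\sqrt{\lambda\varepsilon}$.*

*Proof.* Let $\bar z_i$ run through $10\lambda\mathbb Z^d\cap B$. Choose the $z_i$ independently and uniformly in $\bar z_i+\lambda B$. Fix a line $L$. Define $X_i$ so that $6\sqrt{\lambda\varepsilon}\,X_i$ is the length of the part of $L$ in the thicker shell $\lambda\le|y-z_i|\le\lambda+3\varepsilon$.

Put $\rho_i=\operatorname{dist}(z_i,L)$. Since $(\lambda+3\varepsilon)^2-\lambda^2\le7\lambda\varepsilon$, the formula for the length of a chord gives

$$X_i\le1,\qquad X_i=0\ \text{ if }\rho_i>\lambda+3\varepsilon,\qquad X_i\le\tfrac76\sqrt{\varepsilon/(\lambda-\rho_i)}\ \text{ if }\rho_i<\lambda.$$

So $X_i>v>0$ forces $|\rho_i-\lambda|\le3\varepsilon/v^2$. Only the $O(1/\lambda)$ indices with $\operatorname{dist}(\bar z_i,L)\le3\lambda$ can contribute, and for these $\rho_i$ has density $\lesssim1/\lambda$. Hence

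$$\sum_iEX_i^3=\sum_i\int_0^13v^2P\{X_i>v\}\,dv\lesssim\varepsilon/\lambda^2\le\varepsilon^{1/3}.$$

The thicker shells lie in $2B$, and any given point belongs to their union with probability $\lesssim\varepsilon/\lambda$. Hence

$$\sum_iEX_i\lesssim(\varepsilon/\lambda^3)^{1/2}\le1.$$

Take $\theta=\frac14\log(1/\varepsilon)\ge1$. For $0\le X\le1$ we have $e^{\theta X}\le1+2\theta X+\theta^3e^\theta X^3$, and $\theta^3e^\theta\varepsilon^{1/3}$ is bounded. Independence gives $E\exp(\theta\sum X_i)\le e^{C\theta}$, and therefore

$$P\Big\{\sum_iX_i>K\Big\}\le\varepsilon^{(K-C)/4}.$$

Consider the lines through pairs of points of a maximal $\varepsilon$-separated subset of $4B$. There are at most $\varepsilon^{-C'}$ of them. For a large constant $K$, some choice of the $z_i$ has $\sum X_i\le K$ for all these lines.

The part of an arbitrary line inside $2B$ lies in a segment of length $6$ contained in $4B$. Moving its endpoints to the net moves every point of the segment by at most $\varepsilon$ and changes lengths by a factor of at most $2$. Points of $\Sigma$ are carried into the thicker shells. This proves the bound for every line. □

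**3.8 Proposition.** *Let $m\ge3$, $0<\lambda\le1/10$ and $0<\varepsilon\le\lambda^3$. Then*

$$\sigma_{m-2}^-(n,\delta)\gtrsim\sqrt{\varepsilon/\lambda}\,\min\{1,\delta/\varepsilon\}$$

*for $n=\infty$. If $m=3$, the same holds whenever $n\ge C_0\lambda^{-3/2}\varepsilon^{-1/2}$, where $C_0$ is an absolute constant.*

*Proof.* Let $Y$ be uniform on the set $\Sigma$ of Lemma 3.7, whose volume is $\asymp\varepsilon/\lambda$. The marginal densities of dimension $d-1=m-2$ are line integrals of the density. They are therefore $\lesssim\beta$, where $\beta=\lambda^{3/2}\varepsilon^{-1/2}\ge1$.

Choose a polytope $\Pi$ with $(1-\varepsilon/\lambda)B\subset\Pi\subset B$, and put

$$u(y)=\max_i\Big[z_i\cdot y-\tfrac12|z_i|^2+\lambda\max\{\lambda,\|y-z_i\|_\Pi\}\Big].$$

The $i$-th bracket minus $|y|^2/2$ equals

$$-\tfrac12|y-z_i|^2+\lambda\max\{\lambda,\|y-z_i\|_\Pi\}.$$

This is positive for $|y-z_i|<2\lambda$ and nonpositive for $|y-z_i|\ge4\lambda$. Thus $u$ equals the $i$-th bracket on $|y-z_i|<2\lambda$.

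Write $u(y)=\max_l(p_l\cdot y+r_l)$, with $|(p_l,r_l)|\lesssim1$. Let $h$ be the support function of the convex hull of the points $(p_l,r_l)$. Then $h(y,s)=s\,u(y/s)$ for $s>0$. If $m=3$, a polygon $\Pi$ with $O(\sqrt{\lambda/\varepsilon})$ sides suffices. There are then $O(\lambda^{-3/2}\varepsilon^{-1/2})$ points $(p_l,r_l)$, and by Euler's formula their hull is given by $O(\lambda^{-3/2}\varepsilon^{-1/2})$ inequalities.

Let $b$ be the first coordinate vector and let $\tau=24\varepsilon$. Replacing $\zeta$ by $\zeta+\tau b$ replaces $Y$ by $Y+tb$, where $t=\tau/s\in[12\varepsilon,24\varepsilon]$. Let $w=Y-z_i$, where $z_i$ is the center of the shell containing $Y$. With probability $\gtrsim1$ we have $w\cdot b\le-|w|/2$. In that event, since $t\le|w|/2$,

$$|w+tb|^2\le|w|^2-t|w|/2\le(|w|-3\varepsilon)^2<(\lambda-\varepsilon)^2.$$

So $\|w+tb\|_\Pi<\lambda$, while $\|w\|_\Pi>\lambda+\varepsilon$. The derivative of $u$ along $b$ at $Y+tb$ is therefore $z_i\cdot b$. By convexity of the gauge, the derivative at $Y$ is at most

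$$z_i\cdot b+\lambda\,\frac{\|w+tb\|_\Pi-\|w\|_\Pi}{t}\le z_i\cdot b-\frac{\lambda}{24}.$$

Outside this event the change in the derivative is nonnegative. Lemma 3.3 applies with $\gamma\gtrsim\lambda$, and $\lambda/\beta=\sqrt{\varepsilon/\lambda}$. □

## 4. LIPSCHITZ AND HÖLDER CONTINUITY OF THE GRADIENT

**4.1 Theorem.** *For $n\ge m+1$ and $0<\delta\le1$, formulas (1.2) and (1.3) hold for each of $\sigma_k^-$, $\sigma_k$ and $\sigma_k^+$.*

*Proof.* The upper bounds for $\sigma_k^+$ are Propositions 2.1 and 2.2, Theorem 2.6, and $\sigma_k^+\le2$. The lower bounds for $\sigma_k^-$ follow from (3.2) and Proposition 3.4, except when $k=m-2$. In that case, Proposition 3.8 with $\varepsilon=\delta/1000$ and $\lambda=\varepsilon^{1/3}$ gives (1.3).

It remains to treat $m=3$ with finite $n$. Put $N=n/C_0$. If $N<1000$, use (3.2). Otherwise apply Proposition 3.8 as follows.

i) If $N\ge1000/\delta$, the choice just made is admissible. It gives $\sigma_1^-\gtrsim\delta^{1/3}$.

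ii) If $1000/\sqrt\delta\le N<1000/\delta$, take $\varepsilon=\delta/1000$ and $\lambda=(N^2\varepsilon)^{-1/3}$. Then $\varepsilon^{1/3}\le\lambda\le1/10$, and $\sigma_1^-\gtrsim N^{1/3}\delta^{2/3}$.

iii) If $1000\le N<1000/\sqrt\delta$, take $\lambda=1/10$ and $\varepsilon=1000/N^2$. Then $\varepsilon>\delta/1000$, and $\sigma_1^-\gtrsim\delta/\sqrt\varepsilon\asymp N\delta$. □

## 5. SENSITIVITY OF OPTIMAL SOLUTIONS AND LAGRANGE MULTIPLIERS

We now perturb the random vector. The perturbed vector need not have a density; it may, for example, come from rounding $\xi$ to a grid.

For statements about multipliers, let $S$ be described by finitely many convex $C^2$ inequalities $g_i(x)\le0$ and affine equations $g_i(x)=0$. A *Kuhn–Tucker triple* $(x,v,\pi)$ for $\xi$ consists of a point $x\in S$, a measurable selection $\pi\in\partial h(\xi-Tx)$, and multipliers $v_i$ satisfying the usual sign and complementarity conditions and

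$$c-T^{\mathsf T}E\pi+\sum_iv_i\nabla g_i(x)=0. \tag{5.1}$$

**5.2 Theorem.** *Let $k=1$ or $n=\infty$. Assume*

*(a) $W$ has at most $n$ columns, $D\subset B$, and $\xi\in\Xi_k$;*

*(b) $x\in S$, $|Tx|\le R$, and for some $\alpha>0$ we have $Z(z,\xi)\ge Z(x,\xi)+\alpha|z-x|^2$ for all $z\in S$;*

*(c) $|\xi'-\xi|\le\delta\le1$ almost surely, and $x'$ minimizes $Z(\cdot,\xi')$ on $S$.*

*Then*

*(i) $|x'-x|\lesssim\big(\delta\,\sigma_k(n,\delta)/\alpha\big)^{1/2}$.*

*(ii) If $(x,v,\pi)$ and $(x',v',\pi')$ are Kuhn–Tucker triples for $\xi$ and $\xi'$, and the gradients of the constraints active at $x$ are linearly independent, then*

$$|v'-v|+E|\pi'-\pi|\le C\sigma_k(n,\delta)\qquad\text{for }\delta\le\delta_0.$$

*Here $C$ and $\delta_0>0$ depend only on $m$, $R$, $\alpha$, $x$, the functions $g_i$, and an upper bound for $|c|+\|T\|$.*

*Proof.* (i) Put $\Delta=\xi'-\xi$ and $\eta=\xi-Tx$. Joint convexity of $Z$ and optimality of $x'$ give

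$$Z\big(\tfrac12(x+x'),\xi\big)\le\tfrac12Z(x',\xi+\Delta)+\tfrac12Z(x,\xi-\Delta)\le\tfrac12Z(x,\xi+\Delta)+\tfrac12Z(x,\xi-\Delta).$$

Together with (b), this yields

$$\tfrac14\alpha|x'-x|^2\le\tfrac12E[h(\eta+\Delta)+h(\eta-\Delta)-2h(\eta)]\le\tfrac12\delta\,E\operatorname{osc}(\eta,\delta).$$

Now apply Theorem 4.1.

(ii) Put $\eta'=\xi'-Tx'$. The Kuhn–Tucker conditions imply

$$(c-T^{\mathsf T}E\pi)\cdot(x'-x)\ge0\ge(c-T^{\mathsf T}E\pi')\cdot(x'-x).$$

So $E(\pi'-\pi)\cdot T(x'-x)\ge0$, and

$$E[(\pi'-\pi)\cdot(\eta'-\eta)]\le\delta\,E|\pi'-\pi|. \tag{5.3}$$

At each sample point, let $b$ be a unit vector with $b\cdot(\pi'-\pi)=|\pi'-\pi|$, and let $p\in\partial h(\eta+2\delta b)$. Then

$$\pi'\cdot(\eta+2\delta b)\le p\cdot(\eta+2\delta b)\le\pi\cdot\eta+2\delta\,p\cdot b.$$

Since $(\pi'-\pi)\cdot\eta'\ge0$, it follows that

$$2\delta\big(|\pi'-\pi|-\operatorname{osc}(\eta,2\delta)\big)\le2\delta(\pi'-p)\cdot b\le(\pi'-\pi)\cdot(\eta'-\eta).$$

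Take expectations of the outer terms and use (5.3). For $\delta\le1/2$, Theorem 4.1 then gives

$$E|\pi'-\pi|\le2E\operatorname{osc}(\eta,2\delta)\lesssim\sigma_k(n,\delta).$$

The proof of (i) shows that $|x'-x|^2\le4\delta/\alpha$. So for small $\delta_0$, the constraints inactive at $x$ are inactive at $x'$, and the gradients at $x'$ of the others are uniformly independent. By (5.1), $|v|$ is bounded in terms of the stated data, and

$$\sum_i(v_i'-v_i)\nabla g_i(x')=T^{\mathsf T}E(\pi'-\pi)-\sum_iv_i[\nabla g_i(x')-\nabla g_i(x)].$$

Hence $|v'-v|\le C(E|\pi'-\pi|+|x'-x|)$. We conclude by (i) and $\delta\lesssim\sigma_k(n,\delta)$. □

## 6. AN EXAMPLE

Both estimates of Theorem 5.2 are attained, up to constants, by translating the distribution. Let $k=1$ or $n=\infty$, and fix $\delta\in(0,1]$. By Theorem 4.1 for $\sigma_k^-$, there are $W,q,\xi$ satisfying (a), a point $\chi$ with $|\chi|\le R$, and a unit vector $b$, such that the convex function $\psi(t)=\Phi(\chi+tb)$ has

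$$\gamma:=\psi'(\delta/2)-\psi'(0)\gtrsim\sigma_k(n,\delta)\gtrsim\delta.$$

For $0\le\theta\le\sqrt{\delta/\gamma}$, consider the program in $\mathbb R^4$ with

$$S=\{x\mid x_1^2\le x_2\le1,\ x_3=1,\ x_4=0\},$$

$$cx=x_2-\theta\psi'(0)x_1,\qquad Tx=x_3\chi+(\theta x_1+x_4)b.$$

The constraints are fixed, and $|c|+\|T\|\lesssim1$. With $x^0=(0,0,1,0)$, convexity of $\psi$ gives

$$Z(x,\xi)-Z(x^0,\xi)\ge x_2\ge\tfrac12|x-x^0|^2\qquad(x\in S).$$

So (b) holds with $\alpha=1/2$, and the active gradients at $x^0$ are independent. Take $\xi'=\xi-\delta b$.

(1) Let $\theta=\sqrt{\delta/\gamma}$. The perturbed problem reduces to minimizing

$$x_1^2+\psi(\theta x_1+\delta)-\theta\psi'(0)x_1\qquad\text{on }[-1,1].$$

For $x_1>-\frac12\sqrt{\delta\gamma}$ we have $\theta x_1+\delta>\delta/2$, so the derivative is at least $2x_1+\theta\gamma>0$. Since $\gamma\le2$, the point $-\frac12\sqrt{\delta\gamma}$ lies in $[-1,1]$. Therefore

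$$|x'-x^0|\ge\tfrac12\sqrt{\delta\gamma}\gtrsim\sqrt{\delta\,\sigma_k(n,\delta)}.$$

(2) Let $\theta=0$. The solution stays at $x^0$. The multiplier of $x_4=0$ changes from $-\psi'(0)$ to $-\psi'(\delta)$, that is, by at least $\gamma\gtrsim\sigma_k(n,\delta)$.

Thus, for $\xi\in\Xi_1$ and under the hypotheses of Theorem 5.2, the worst Lipschitz constant has order $n^{\lfloor(m-1)/2\rfloor}$ for the multipliers and the square root of this for the solution. With three rows and any number of columns, the sharp moduli are $\delta^{1/3}$ for the multipliers and $\delta^{2/3}$ for the solution.
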